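# Witness Coresets for Euclidean k-Center: Exponential near Ratio 1, Polynomial above √5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A witness coreset for Euclidean $k$-center is a subset of the input whose optimal radius approximates that of the whole input. Farthest-point algorithms collect such points, and a recent protocol with concentrated geo-privacy (CGP) collects noisy copies of them. In arbitrary dimension, $k+1$ points give ratio $2$, while the classical search tree uses exponentially many for ratio $1+\gamma$. In this paper, we prove that this tree is optimal up to a constant in the exponent. For $k\ge2$ and $\gamma\le1/6000$, the worst-case coreset size is $k^{\Theta(k/\gamma)}$, and the lower bound extends to farthest-point queries and two-party communication. In contrast, every fixed ratio above $\sqrt5/2\approx1.118$ admits a coreset of size polynomial in $k$ and independent of the dimension. The degree is large and depends on the ratio. The construction can be run with CGP at the cost of an additive error. Finally, when each point has a list of at most three admissible centers, we show that $\sqrt5/2$ is the exact threshold for polynomial size.

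## 1 Introduction

The Euclidean $k$-center problem asks for $k$ balls of the smallest common radius that cover $n$ given points in $\mathbb R^d$. Two classical algorithms work in every dimension, and both repeatedly request the point farthest from their current centers. The traversal of Gonzalez (1985) achieves ratio $2$. The search tree of Badoiu et al. (2002), with the analysis of Badoiu & Clarkson (2003), achieves ratio $1+\gamma$ with $k^{O(k/\gamma)}$ requests.

Both algorithms produce coresets. For the minimum enclosing ball (MEB), that is, $k=1$, a subset of $O(1/\gamma)$ points certifies the radius within a factor of $1+\gamma$. For general $k$, a size of $O(k/\gamma)$ is often quoted (Phillips, 2016). This counts the points on one branch of the tree, which are useful only together with a guessed partition. We study subsets that certify the radius by themselves, called *witnesses* by Jiang et al. (2024). We know of no earlier dimension-independent construction of polynomial size with ratio below $2$, and of no superpolynomial lower bound at a constant ratio.

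Related work mainly concerns coresets that preserve the cost of *every* center set. These have size polynomial in $k$ in minor-free metrics (Bourneuf & Pilipczuk, 2024), and Kluk et al. (2026) give exponential lower bounds in tree and planar metrics when $k\approx1/\gamma$. In high dimension they cannot beat $\sqrt2$ even for $k=1$, as the points $e_1,\dots,e_d$ and the centers $-e_i$ show. One-pass streaming in small space cannot beat $(1+\sqrt2)/2$ (Agarwal & Sharathkumar, 2015). Kim & Ahn (2015) reach $1.8+\gamma$ in one pass with space exponential in $k$.

The number of witnesses also matters for sensitive data. Anonymous (2026) implements both classical algorithms with concentrated geo-privacy (CGP) (Liang & Yi, 2023). Users report noisy distances, and only the winner of a round releases a noisy vector. The result is either ratio $2$ in $k$ rounds, or ratio $1+\gamma$ with $2^{O(k\log k/\gamma^2)}$ queries and a correspondingly exponential additive error. This raises two questions. Is the exhaustive search necessary? How close to ratio $1$ can polynomially many witnesses come?

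**Our Results** We settle the first question and show that the answer to the second is at most $\sqrt5/2$.

| Ratio | Witness coreset size, any dimension | Reference |
|---|---|---|
| $2$ | $k+1$ | Gonzalez (1985) |
| $\sqrt5/2+\gamma$ | $k^{O_\gamma(1)}$ | Theorem 3.4 |
| $1+\gamma$, with $\gamma\le1/6000$ | $k^{\Theta(k/\gamma)}$ | Theorem 4.3 (the lower bound is new) |

We first construct the polynomial-size coreset. Any solution on it can be converted into a solution on the input, without further access to the input and with a loss of $\sqrt5/2+\gamma$. The CGP version uses $k^{O_\gamma(1)}$ rounds and released vectors. Its additive error is $(k^{O_\gamma(1)}+O_\gamma(\sqrt d))/\sqrt\rho$, up to logarithmic factors. The degree of the polynomial is $2^{O(\gamma^{-4})}$, so the result is theoretical.

We then prove the lower bound at ratio $1+\gamma$. It holds in dimension $\mathrm{poly}(k/\gamma)$ and survives any additive error that is independent of the scale of the data. It also applies to randomized query algorithms and to two-party protocols.

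Finally, we extend the construction to $k$-center with assignment lists. With lists of size at most three, every ratio below $\sqrt5/2$ requires $2^{\Omega(\sqrt k)}$ points, so the constant is exact for that problem. Without lists, we place the threshold in $[1+1/6000,\sqrt5/2]$ but do not determine it.

## 2 Preliminaries

**Euclidean k-Center** Throughout, $k\ge2$ and $P\subseteq\mathbb R^d$ is finite. We write
$$\mathrm{cost}(P,C)=\max_{p\in P}\mathrm{dist}(p,C),\qquad \mathrm{OPT}_k(P)=\min_{C\subseteq\mathbb R^d,\ |C|\le k}\mathrm{cost}(P,C).$$

**Definition 2.1** (Witness Coreset). *A set $S\subseteq P$ is an $\alpha$-witness coreset if $\mathrm{OPT}_k(P)\le\alpha\,\mathrm{OPT}_k(S)$. Let $W(k,\alpha)$ be the least $N$ such that every finite set, in every dimension, has an $\alpha$-witness coreset of size at most $N$.*

We use standard facts about the MEB $B(c,a)$ of a finite set $X$. Its center lies in $\mathrm{conv}\,X$, and for every $y$,
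$$\max_{x\in X}\|x-y\|^2\ge a^2+\|c-y\|^2. \tag{1}$$
With $\mu$ ranging over probability vectors on $X$, the dual formula is
$$a^2=\max_\mu\ \tfrac12\sum_{x,x'\in X}\mu_x\mu_{x'}\|x-x'\|^2. \tag{2}$$

**Concentrated Geo-Privacy** User $i\in[n]$ holds $x_i\in P$. Let $D_\lambda$ be the Rényi divergence of order $\lambda$.

**Definition 2.2** (CGP). *A mechanism $\mathcal M$ is $\rho$-CGP if $D_\lambda(\mathcal M(x)\|\mathcal M(x'))\le\lambda\rho\|x-x'\|^2$ for all $x,x'$ and $\lambda>1$. A protocol is $\rho$-CGP if its transcript is $\rho$-CGP in each user's point.*

**Theorem 2.3** (Liang & Yi, 2023). *Adding $\mathcal N(0,I/(2\rho))$ to a 1-Lipschitz function is $\rho$-CGP. An adaptive composition of mechanisms with parameters $\rho_1,\dots,\rho_T$ is $\sum_t\rho_t$-CGP.*

**Witness Queries** The next definition extends farthest-point requests to other scores.

**Definition 2.4** (Witness Query). *A witness query specifies a score $g:\mathbb R^d\to\mathbb R$ and receives a point $s$. The answer is $\eta$-accurate if $\mathrm{dist}(s,P)\le\eta$ and $g(s)\ge\max_{p\in P}g(p)-\eta$. It is exact if $\eta=0$.*

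We answer up to $T$ queries with 1-Lipschitz scores privately by the two primitives of Anonymous (2026). Each user reports $g(x_i)+\mathcal N(0,T/\rho)$. The user with the largest report releases the proxy $x_i+\mathcal N(0,I_d/\rho)$, which is drawn once and reused. For failure probability $\beta$, set
$$\eta=2\sqrt{\frac{2T\log(4nT/\beta)}{\rho}}+\frac{\sqrt d+\sqrt{2\log(2n/\beta)}}{\sqrt\rho}. \tag{3}$$

This interface keeps the number of released vectors independent of $n$. If all $n$ users release proxies, ratio $1$ with additive error $O(\sqrt{(d+\log(n/\beta))/\rho})$ is immediate. Our query lower bound concerns curators that use only the winner of each round.

## 3 Polynomial-Size Coresets for k-Center with CGP

The construction maintains a family of balls, called cells, with decreasing radii. In each cell it searches for many points in nearly orthogonal directions. This is a geometric version of the sunflower argument of Erdős & Rado (1960). Bourneuf & Pilipczuk (2024) use a related idea in graph metrics. All proofs appear in Appendix A.

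**Interactive Construction** Fix $\gamma\in(0,1)$ and put
$$h=\lceil(50/\gamma)^2\rceil,\qquad\theta=1/h,\qquad L=h^2,\qquad T=(5kh)^{2^L}.$$
Write $u(v)=v/\|v\|$, with $u(0)=0$. A minimum over an empty set is $+\infty$.

**Algorithm 1** WITNESS-CORESET

*Input:* $k$, $\gamma$, and access to $\eta$-accurate witness queries.

1. Obtain $s_1$ with the score $0$. For $i=1,\dots,k$, obtain $s_{i+1}$ with the score $\mathrm{dist}(\cdot,\{s_1,\dots,s_i\})$.
2. Set $\Delta=\min_{i<j}\|s_i-s_j\|$, $\Lambda=\Delta+h\eta$, $R_\ell=\Lambda\sqrt{1-\ell/L}$, and $Q_0=\{s_1,\dots,s_k\}$.
3. For $\ell=0,\dots,L-1$:
   - For each $q\in Q_\ell$, start an empty sequence $F_{\ell,q}$. Repeat $kh$ times: append to $F_{\ell,q}$ the answer for the score
   $$g(x)=\min\Big\{R_\ell-\|x-q\|,\ \ \|x-q\|-R_{\ell+1},\ \ \min_{s\in F_{\ell,q}}\big(\theta\Lambda-\langle x-q,u(s-q)\rangle\big)\Big\}.$$
   - Set $Q_{\ell+1}=Q_\ell\cup\{q\pm\theta\Lambda\,u(s-q):q\in Q_\ell,\ s\in Q_\ell\cup F_{\ell,q}\}$.
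4. Return the set $S$ of all answers, together with $\Lambda$ and $Q_0,\dots,Q_L$.

Centers that cover $S$ cannot be used unchanged, because of the $\sqrt2$ barrier in Section 1. We move each center halfway toward a convex hull of cell centers. The level of that hull is chosen separately for each center.

**Algorithm 2** LIFT

*Input:* The output of Algorithm 1 and a set $C$ of at most $k$ centers.

1. If $\Lambda=0$, return $C$. Otherwise, work in units where $\Lambda=1$.
2. Set $r=\mathrm{cost}(S,C)$, $M=\max\{1,r\}$, and $\varepsilon=10M\sqrt\theta$.
3. For each $c\in C$, let $K_t=\mathrm{conv}(Q_t\cap B(c,5M))$. Find the least $t<L$ with $K_t\ne\emptyset$ and
$$\mathrm{dist}(c,K_t)^2+R_t^2\le r^2+\varepsilon. \tag{4}$$
Let $c'$ be the point of $K_t$ nearest to $c$, and set $\widehat c=(c+c')/2$. If there is no such $t$, set $\widehat c=c$.
4. Return $\widehat C=\{\widehat c:c\in C\}$.

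**Theoretical Analysis** The query count is bounded for every outcome of the noise, so the privacy budget can be fixed in advance.

**Lemma 3.1.** *Algorithm 1 makes at most $T$ queries, all with 1-Lipschitz scores. With private answers it is $\rho$-CGP, and with probability at least $1-\beta$ all answers are $\eta$-accurate for the $\eta$ in (3).*

For the next two lemmas, assume $\eta$-accurate answers and $\Lambda=1$, and use the notation of Algorithm 2. Every input point eventually leaves the shrinking cells. At the first level where this happens, the search in its cell must have succeeded.

**Lemma 3.2.** *For every $p\in P$ there are $\ell<L$, $q\in Q_\ell$, and $c\in C$ such that:*

1. *$\|p-q\|\le R_\ell$, and $\mathrm{dist}(p,Q_t)\le R_t$ for all $t\le\ell$;*
2. *$|\langle p-q,y-q\rangle|\le\theta\|y-q\|$ for all $y\in Q_\ell$;*
3. *$\|c-q\|\le2.1M$ and $R_\ell^2+\|c-q\|^2\le r^2+\varepsilon$.*

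Different points may reach the same center at different levels. Rule (4) gives one displacement that serves all of them.

**Lemma 3.3.** *The output of Algorithm 2 satisfies $\mathrm{cost}(P,\widehat C)^2\le\frac54r^2+13M\sqrt\theta$.*

**Theorem 3.4.** *With $\eta$-accurate answers, Algorithm 1 returns at most $T=k^{2^{O(\gamma^{-4})}}$ points. For every $C$ with $1\le|C|\le k$,*
$$\mathrm{cost}(P,\widehat C)\le\Big(\frac{\sqrt5}{2}+\gamma\Big)\mathrm{cost}(S,C)+6h^{3/4}\eta. \tag{5}$$
*In particular, $W(k,\sqrt5/2+\gamma)\le k^{O_\gamma(1)}$.*

With exact answers, Algorithm 1 takes $k^{O_\gamma(1)}nd$ arithmetic operations. Together with LIFT, it is a lossy kernelization in the sense of Lokshtanov et al. (2017), with size measured in points.

**Corollary 3.5.** *For $\rho>0$ and $\beta,\gamma\in(0,1)$, there is a $\rho$-CGP protocol with at most $T=k^{O_\gamma(1)}$ rounds and released vectors whose output satisfies, with probability at least $1-\beta$,*
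$$\mathrm{cost}(P,\widehat C)\le\Big(\frac{\sqrt5}{2}+\gamma\Big)\mathrm{OPT}_k(P)+O\left(\frac{\sqrt{T\log(nT/\beta)}+\sqrt d}{\gamma^{3/2}\sqrt\rho}\right).$$

## 4 Optimal Coreset Size at Ratio 1 + γ

We now realize the search tree itself as a point set. Each node becomes a point. A ball that takes this point must move slightly, and the movement uncovers a child of the node. Encoding discrete choices by small displacements of centers goes back to the hardness proof of Megiddo (1990).

**Hard Instance** Fix $m\ge1$, and put $H=km$ and $\delta=1/(22m)$. Take orthonormal vectors $f_0,\dots,f_k$ and $e_u$, where $u$ ranges over words over $[k]$ of length less than $H$. Define
$$v_\emptyset=5e_\emptyset,\qquad v_{uj}=\begin{cases}3e_{uj}-4e_u,&|uj|<H,\\-5e_u,&|uj|=H.\end{cases}$$
Let $j(u)$ be the last letter of $u$, with $j(\emptyset)=0$, and let $b_i=(6+\delta)f_i$. The set $P$ consists of:

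- a *token* $p_u=v_u+\delta f_{j(u)}$ for every word with $|u|\le H$;
- for each $i\in[k]$, a group of *anchors*, namely $b_i+\sqrt{61}f_i$ and the points $b_i+6f_i+5e_u$ for $|u|<H$.

The anchors tie one ball to each $b_i$. Any cover then traces a path down the tree, and the token at its end cannot be covered.

**Lemma 4.1.** $\mathrm{OPT}_k(P)^2>61+\delta$.

Let $Z$ be the set of tokens $p_w$ for which $w$ is a concatenation of $m$ permutations of $[k]$, so $|Z|=(k!)^m$. Along such a path, each ball makes only $m$ small orthogonal moves.

**Lemma 4.2.** *For every $z\in Z$, $\mathrm{OPT}_k(P\setminus\{z\})^2\le61+\delta/2$.*

Thus no point of $Z$ can be omitted from a witness coreset.

**Theorem 4.3.** *For all $k\ge2$ and $0<\gamma\le1/6000$,*
$$(k!)^{\lfloor1/(6000\gamma)\rfloor}\le W(k,1+\gamma)\le k^{4k/\gamma}.$$
*Hence $W(k,1+\gamma)=k^{\Theta(k/\gamma)}$. The lower bound holds in dimension $O(k\gamma^{-3}\log k)$. The coreset in the upper bound, and a $(1+\gamma)$-approximate solution, can be found with $k^{4k/\gamma}$ exact farthest-point queries.*

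The same instance limits algorithms and noisy summaries. Below, $E$ may depend on $n,d,k,\gamma,\rho,\beta$, but not on the scale of the input.

**Corollary 4.4.** *Let $k,\gamma$ be as above, let $N=(k!)^{\lfloor1/(6000\gamma)\rfloor}$, and let $E\ge0$. Call a solution good if its cost is at most $(1+\gamma)\mathrm{OPT}+E$. The following hold in the worst case, in dimension $O(k\gamma^{-3}\log k)$.*

1. *An algorithm that uses only exact or private witness queries, with arbitrary scores, and finds a good $k$-center solution with probability $2/3$ needs at least $2N/3-1$ queries.*
2. *If the input is split between two parties, finding a good $k$-center solution with probability $2/3$ needs $\Omega(N)$ bits of communication, in any number of rounds.*
3. *Let $S$ consist of points within distance $E$ of the input. If the MEB centers of some optimal $(k+2)$-clustering of $S$ form a good $(k+2)$-center solution for the input, then $|S|\ge N$.*

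Part 1 shows that exponentially many queries are unavoidable for refinements like that of Anonymous (2026). Part 3 concerns their solution-based definition of a coreset. When clusters are represented by their MEB centers, $\mathrm{poly}(k/\gamma)$ proxies cannot satisfy that definition in general.

## 5 A Sharp Threshold for k-Center with Assignment Lists

Suppose that the centers are indexed $c_1,\dots,c_k$ and each point $p$ carries a nonempty list $\mathcal L(p)\subseteq[k]$. The cost is $\max_p\min_{j\in\mathcal L(p)}\|p-c_j\|$. Points with different lists may share a location, and a subset inherits its lists. Ordinary $k$-center is the case in which every list is $[k]$.

**Theorem 5.1.**

1. *For $\gamma\in(0,1)$, every instance with $J$ distinct lists has a $(\sqrt5/2+\gamma)$-witness coreset of size $(kJ)^{O_\gamma(1)}$.*
2. *For $1\le\alpha<\sqrt5/2$ and all large $k$, some instance with lists of size at most three requires $2^{\Omega_\alpha(\sqrt k)}$ points in every $\alpha$-witness coreset.*

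There are at most $k^3$ lists of size at most three, so the two parts meet at $\sqrt5/2$.

## 6 Conclusion

We determined the size of $(1+\gamma)$-witness coresets for Euclidean $k$-center, for small $\gamma$, up to a constant in the exponent. We also showed that polynomially many witnesses suffice at every fixed ratio above $\sqrt5/2$, and that they can be collected with CGP up to an additive error. This constant is exact with short assignment lists. The exact threshold without lists remains open, as does the existence of a construction of small degree.

## A Proofs

### A.1 Proof of Lemma 3.1

Put $N_0=kh$ and $N_{\ell+1}=5N_\ell^2$. Since $|Q_{\ell+1}|\le|Q_\ell|(1+2|Q_\ell|+2kh)$, induction gives $|Q_\ell|\le N_\ell$. The number of queries is at most $k+1+kh\sum_{\ell<L}N_\ell\le5N_L=T$. Each score is a minimum of 1-Lipschitz functions.

For privacy, fix one user and the data and coins of all others. Treat that user's proxy as drawn and published first, which costs $\rho/2$. Each of the at most $T$ reports then costs $\rho/(2T)$. By Theorem 2.3 the total is $\rho$, and the transcript is a post-processing of these outputs.

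By Gaussian tail bounds and a union bound, with probability at least $1-\beta$ all scalar noises are at most half the first term of (3) in absolute value, and all vector noises have norm at most the second term. The winner's true score is then within the first term of the maximum. Passing to its proxy loses at most the second term. ∎

### A.2 Proof of Lemma 3.2

Since $\Lambda=1$, we have $\eta\le\theta\le1/2500$ and $R_\ell^2-R_{\ell+1}^2=\theta^2$. For some $i\le k$, $\Delta=\mathrm{dist}(s_{i+1},\{s_1,\dots,s_i\})$. Accuracy of that answer gives $\mathrm{dist}(p,Q_0)\le\Delta+\eta\le R_0$.

Let $\ell$ be the least index with $\mathrm{dist}(p,Q_{\ell+1})\ge R_{\ell+1}$. It exists because $R_L=0$. Let $q$ be a point of $Q_\ell$ nearest to $p$. Part 1 follows from the minimality of $\ell$.

Let $s\in Q_\ell\cup F_{\ell,q}$ with $s\ne q$, and put $u=u(s-q)$. Both points $q\pm\theta u$ belong to $Q_{\ell+1}$, so
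$$R_\ell^2-\theta^2\le\|p-q\mp\theta u\|^2\le R_\ell^2\mp2\theta\langle p-q,u\rangle+\theta^2 .$$
Hence $|\langle p-q,u\rangle|\le\theta$, which gives part 2.

Also $\|p-q\|\ge R_{\ell+1}$, because $q\in Q_{\ell+1}$. Thus $p$ has a nonnegative score in all $kh$ queries for $(\ell,q)$, and each answer has score at least $-\theta$. Every entry $s$ of $F_{\ell,q}$ therefore satisfies
$$\|s-q\|\le1.1,\qquad\|s-q\|^2\ge R_{\ell+1}^2-2\theta\ge R_\ell^2-3\theta .$$
Any two entries $s,s'$ in different positions satisfy $\langle s-q,s'-q\rangle\le2.2\theta$.

Some $c\in C$ is within distance $r$ of at least $h$ entries, counted with multiplicity. In particular $\|c-q\|\le r+1.1\le2.1M$. Let $\mu$ be the average of $s-q$ over $h$ of these entries. Then $\|\mu\|^2\le1.21/h+2.2\theta\le4\theta$. Averaging $\|s-c\|^2\le r^2$ over them gives
$$r^2\ge R_\ell^2-3\theta+\|c-q\|^2-2\langle\mu,c-q\rangle\ge R_\ell^2+\|c-q\|^2-3\theta-8.4M\sqrt\theta .$$
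Since $3\theta+8.4M\sqrt\theta\le\varepsilon$, part 3 follows. ∎

### A.3 Proof of Lemma 3.3

Fix $p\in P$ and take $\ell,q,c$ from Lemma 3.2. By part 3, $q\in K_\ell$ and (4) holds at level $\ell$. So Algorithm 2 selects some $t\le\ell$ for $c$. Put $z=c-c'$, so that $\widehat c=c-z/2$ and
$$\|z\|^2+R_t^2\le r^2+\varepsilon. \tag{6}$$

The points generating $K_t$ lie in $Q_\ell$ and within $7.1M$ of $q$. Part 2 and convexity give $|\langle p-q,c'-q\rangle|\le7.1M\theta$. Expanding around $q$ and using parts 1 and 3,
$$\|p-c\|^2\le r^2+\varepsilon+15M\theta-2\langle p-q,z\rangle. \tag{7}$$

By part 1, some $y\in Q_t$ has $\|p-y\|\le R_t$. Then $\|y-q\|\le2$ and $\|y-c\|\le4.1M$, so $y\in K_t$. Since $c'$ is the projection of $c$ onto $K_t$, we have $\langle y-c',z\rangle\le0$. Therefore
$$\langle p-c,z\rangle\le\langle p-y,z\rangle-\|z\|^2. \tag{8}$$

Put $w=2q-p-y$. By part 2,
$$\|w\|^2=\|p-y\|^2+4\langle p-q,y-q\rangle\le R_t^2+8\theta .$$
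Now combine (7), (8), the inequality $\langle w,z\rangle\le\frac14\|w\|^2+\|z\|^2$, and (6):
$$\begin{aligned}\|p-\widehat c\|^2&=\|p-c\|^2+\langle p-c,z\rangle+\tfrac14\|z\|^2\\&\le r^2+\varepsilon+15M\theta+\langle w,z\rangle-\tfrac34\|z\|^2\\&\le r^2+\varepsilon+17M\theta+\tfrac14\big(R_t^2+\|z\|^2\big)\\&\le\tfrac54(r^2+\varepsilon)+17M\theta .\end{aligned}$$
As $\sqrt\theta\le1/50$, this is at most $\frac54r^2+13M\sqrt\theta$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

If $\Lambda=0$, then $P\subseteq Q_0\subseteq S$ and (5) is immediate. Otherwise, return to the original units and let $r=\mathrm{cost}(S,C)$. Two of $s_1,\dots,s_{k+1}$ share a center, so $\Delta\le2r$. Hence $\max\{\Lambda,r\}\le2r+h\eta$, and Lemma 3.3 gives
$$\mathrm{cost}(P,\widehat C)^2\le\tfrac54r^2+13\sqrt\theta\,(2r+h\eta)^2\le\big(\tfrac54+104\sqrt\theta\big)r^2+26h^{3/2}\eta^2 .$$
Since $104\sqrt\theta\le\sqrt5\gamma$, inequality (5) follows. With exact answers $S\subseteq P$, and choosing $C$ optimal for $S$ proves the bound on $W$.

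For the corollary, use private answers and again choose $C$ optimal for $S$. On the event of Lemma 3.1, $\mathrm{OPT}_k(S)\le\mathrm{OPT}_k(P)+\eta$. Substitute (3) into (5). ∎

### A.5 Proof of Lemma 4.1

For a center $c_i=b_i+x_i$, write $x_i(u)=\langle x_i,e_u\rangle$ and $\phi_i=6\langle x_i,f_i\rangle$. With $j=j(u)$,
$$p_u-c_i=(v_u-6f_i)-\big(x_i+\delta(f_i-f_j)\big).$$
Since $\|v_u\|=5$, this gives
$$\|p_u-c_i\|^2=61-2\langle v_u,x_i\rangle+2\phi_i+12\delta\,\mathbf 1[i\ne j]+\|x_i+\delta(f_i-f_j)\|^2. \tag{9}$$

Suppose that $k$ balls of squared radius $61+\delta$ cover $P$. Anchors in different groups are at least $12\sqrt2>2\sqrt{62}$ apart. So each ball meets exactly one group and contains all of it. Let $c_i=b_i+x_i$ be the center for group $i$.

Each anchor $a$ of that group has $\|a-b_i\|^2=61$, so $\langle a-b_i,x_i\rangle\ge-\delta/2$. Consequently, for all $i$ and all $|u|<H$,
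$$\phi_i\ge-\delta/2,\qquad\phi_i+5x_i(u)\ge-\delta/2,\qquad\phi_i+4x_i(u)\ge-\delta/2. \tag{10}$$
The third inequality is a convex combination of the first two. By (9), if ball $i$ contains $p_u$, then
$$\langle v_u,x_i\rangle\ge\phi_i+6\delta\,\mathbf 1[i\ne j(u)]-\delta/2. \tag{11}$$

We claim that for every $t<H$ there are a word $u$ of length $t$ and a letter $j$ with $x_j(u)\ge\delta$. For $t=0$, the ball $j$ containing $p_\emptyset$ satisfies $5x_j(\emptyset)\ge5\delta$ by (10) and (11).

Now suppose $x_j(u)\ge\delta$ and $|uj|<H$. Let ball $i$ contain $p_{uj}$. By (11),
$$3x_i(uj)\ge4x_i(u)+\phi_i+6\delta\,\mathbf 1[i\ne j]-\delta/2 .$$
By (10), the right side is at least $3\delta$ if $i=j$, and at least $5\delta$ if $i\ne j$. So $x_i(uj)\ge\delta$, which proves the claim.

Take $u,j$ from the claim with $|u|=H-1$, and let ball $i$ contain $p_{uj}$. Now (11) reads
$$\phi_i+5x_i(u)\le\delta/2-6\delta\,\mathbf 1[i\ne j].$$
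If $i=j$, the left side is at least $9\delta/2$. If $i\ne j$, it is at least $-\delta/2$. Both cases are contradictions. ∎

### A.6 Proof of Lemma 4.2

Let $z=p_w$, and let $u_t=w_1\cdots w_t$. Each letter occurs $m$ times in $w$, and no three consecutive letters are equal. For $0\le t<H$, put $\xi_t=3\delta$ if $t\ge1$ and $w_t=w_{t+1}$, and $\xi_t=2\delta$ otherwise. Use the centers $c_i=b_i+x_i$ with
$$x_i=\sum_{t:\,w_{t+1}=i}\xi_te_{u_t}.$$
Then $\phi_i=0$. Both $\|x_i\|^2$ and the last term of (9) are at most $(9m+2)\delta^2\le\delta/2$.

An anchor $a$ of group $i$ has $\langle a-b_i,x_i\rangle\ge0$, so $\|a-c_i\|^2\le61+\delta/2$. For a token $p_u$ with $u\ne w$, it suffices by (9) to find $i$ with $\langle v_u,x_i\rangle\ge6\delta\,\mathbf 1[i\ne j(u)]$. There are four cases.

- If $u$ is not a prefix of $w$, write $u=u'j$ and take $i=j$. The vector $x_j$ has no component along $e_{u'}$, nor along $e_u$ when that is defined. The inner product is $0$.
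- If $u=\emptyset$, take $i=w_1$. The inner product is $10\delta$.
- If $u=u_t$ with $1\le t<H$ and $w_t\ne w_{t+1}$, take $i=w_{t+1}$. The inner product is $3\xi_t=6\delta$.
- If $u=u_t$ with $1\le t<H$ and $w_t=w_{t+1}$, take $i=w_t=j(u)$. Here $\xi_{t-1}=2\delta$, and the inner product is $9\delta-8\delta>0$. ∎

### A.7 Proof of Theorem 4.3

*Lower bound.* Let $m=\lfloor1/(6000\gamma)\rfloor$. By Lemmas 4.1 and 4.2, every $z\in Z$ satisfies
$$\frac{\mathrm{OPT}_k(P)^2}{\mathrm{OPT}_k(P\setminus\{z\})^2}>1+\frac1{2684m+1}>\Big(1+\frac1{6000m}\Big)^2\Big(1+\frac1{10^5m}\Big).$$
We have $\log|P|=O(km\log k)$. The lemma of Johnson & Lindenstrauss (1984) embeds $P$ in dimension $O(m^2\log|P|)$ while multiplying every squared distance by a factor in $[1,1+1/(10^5m)]$. By (2), the same bounds hold for the squared MEB radius of every subset, and hence for its squared optimum. After embedding and rescaling,
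$$\mathrm{OPT}_k(P)>1+\gamma,\qquad\mathrm{OPT}_k(P\setminus\{z\})\le1\quad\text{for all }z\in Z. \tag{12}$$
Every $(1+\gamma)$-witness coreset therefore contains $Z$. Since $k!\ge k^{k/2}$ and $m\ge1/(12000\gamma)$, we have $|Z|=k^{\Omega(k/\gamma)}$.

*Upper bound.* This is the argument of Badoiu et al. (2002) and Badoiu & Clarkson (2003), applied to the union of all branches. Put $H'=k(\lfloor2/\gamma\rfloor+1)$. Each word $u$ of length at most $H'$ carries $k$ sets, all empty at the root. Let $C_u$ consist of the MEB centers of its nonempty sets. Let $s_u\in P$ be farthest from $C_u$, with $s_\emptyset$ arbitrary. The child $uj$ adds $s_u$ to the $j$-th set. There are at most $k^{H'+1}\le k^{4k/\gamma}$ words. Let $S$ be the set of all $s_u$.

Let $r=\mathrm{OPT}_k(S)$ and $R=(1+\gamma)r$. Follow the branch that assigns each $s_u$ to its cluster in a fixed optimal partition of $S$. Suppose that $\mathrm{cost}(P,C_u)>R$ at all $H'+1$ nodes of this branch, and insert their points in order.

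Consider an insertion into a nonempty set, which changes its MEB from $B(c,a)$ to $B(c',a')$. We have $a'\le r$, and the new point is farther than $R$ from $c$. This is impossible if $r=0$. Otherwise $\|c-c'\|\ge R-a'\ge0$, and (1) gives $a'^2\ge a^2+(R-a')^2$.

For $\lambda=1-a/R$ and $\lambda'=1-a'/R$, this says $\lambda'\le\lambda-\lambda^2/2$, so $1/\lambda'\ge1/\lambda+1/2$. The quantity $1/\lambda$ starts at $1$ and never exceeds $1+1/\gamma$. Each set thus receives at most $\lfloor2/\gamma\rfloor+1$ points, for a total of at most $H'$. This is a contradiction.

So some $C_u$ has $\mathrm{cost}(P,C_u)\le(1+\gamma)\mathrm{OPT}_k(S)$. The best $C_u$ can be selected because $\mathrm{cost}(P,C_u)=\mathrm{dist}(s_u,C_u)$. ∎

### A.8 Proof of Corollary 4.4

Use the instance (12). Enlarging the input is equivalent to shrinking $E$, so we may take $E$ as small as needed. In particular, assume $1+\gamma+E<\mathrm{OPT}_k(P)$.

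*Part 1.* The input is $P\setminus\{z\}$ for a uniform $z\in Z$, with users indexed in random order. The algorithm may know $P$. It can then simulate a private query by an exact one. It adds independent noise to the score of each point of $P$, and it generates the winner's proxy and random index itself. So it suffices to consider exact queries, with ties broken by a fixed order.

Fix the coins of an algorithm with at most $q$ queries, and answer its queries from all of $P$. If it outputs $C$, let $p^*\in P$ be farthest from $C$. Unless $z$ is $p^*$ or one of the answers, the run on $P\setminus\{z\}$ is identical and does not produce a good solution. The success probability is therefore at most $(q+1)/N$.

*Part 2.* Deciding whether $X,Y\subseteq Z$ intersect, with error probability $1/3$, takes $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992). Give $P\setminus X$ to one party and $Z\setminus Y$ to the other. The union is $P\setminus(X\cap Y)$.

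The party holding the output $C$ finds a point $p^*\in P$ farther than $1+\gamma+E$ from $C$, which always exists. The parties test whether $p^*\in X\cap Y$ with $O(\log N)$ further bits. If $X\cap Y\ne\emptyset$ and $C$ is good, then $p^*$ is absent from the union and the test accepts. If $X\cap Y=\emptyset$, it rejects.

*Part 3.* Choose $\sigma>1$ with $(1+\gamma)\sigma<\mathrm{OPT}_k(P)$. Add two points $y,y'$ at distance $2\sigma$ from each other and more than $10(\sigma+\mathrm{diam}\,P)$ from $\mathrm{conv}\,P$. The new input has $(k+2)$-center optimum at most $\sigma$: use $k$ centers for $P\setminus\{z\}$, one for $z$, and one for $\{y,y'\}$.

Map each point of $S$ to an input point within distance $E$. If $|S|<N$, some $z\in Z$ is missed, so $\mathrm{OPT}_{k+2}(S)\le1+E$. For small $E$, each optimal cluster therefore maps into just one of $P$, $\{y\}$, and $\{y'\}$. Its MEB center is within $E$ of the convex hull of that set.

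If both $y$ and $y'$ are hit, at most $k$ centers are near $P$, and the cost is at least $\mathrm{OPT}_k(P)$. Otherwise the cost is at least $2\sigma-E$. For small $E$, both values exceed $(1+\gamma)\sigma+E$. ∎

### A.9 Proof of Theorem 5.1

*Part 1.* Run Algorithm 1 with exact answers. For each cell, build a separate sequence $F_{\ell,q}$ among the points of each list, and use all of these sequences in forming $Q_{\ell+1}$. The count in Lemma 3.1 holds with $Jkh$ in place of $kh$.

In Lemma 3.2, use the sequence for $\mathcal L(p)$, with $r$ the cost on $S$ under the lists. The center that serves $h$ of its entries is then admissible for $p$. LIFT keeps the index of each center, so the proofs of Lemma 3.3 and Theorem 3.4 apply unchanged. If $\Lambda=0$, then $S$ contains a point with the location and list of every input point.

*Part 2.* Choose an integer $B$ with $5/2-\pi/B>\alpha\sqrt5$. Let $b\ge1$ and $D=bB$. Take orthonormal vectors $f$ and $e_u$ for $u\in\{0,1\}^{\le b}$. For $w\in\{0,1\}^b$, let $w[i]$ be its prefix of length $i$. Put $a_0(w)=e_\emptyset$. For $t=(i-1)B+j$ with $1\le j\le B$, call $i$ the *stage* of $t$ and put
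$$a_t(w)=(-1)^t\Big(\cos\frac{\pi j}{2B}\,e_{w[i-1]}+\sin\frac{\pi j}{2B}\,e_{w[i]}\Big).$$
These are unit vectors with $\|a_t(w)+a_{t-1}(w)\|\le\pi/(2B)$.

The *nodes* are the integer pairs $(t,y)$ with $0\le t\le D$ and $|y|\le D-t$. Each node $(t,y)$ with $t\ge1$ has incoming edges from $(t-1,y\pm1)$. It owns three center indices: a *main* center and two *guards*, of types $0$ and $1$. Each stage also owns one *switch* center. Fix locations $o_0,o_1$ more than $10$ from each other and from all the tokens below.

The points are as follows, where $i$ denotes the stage of $t$.

- For each edge leaving $(t,y)$ and each $w$, place a token at $2yf+2a_t(w)$. Its list contains the main center of the edge's head. If $t\ge1$, it also contains the main center of $(t,y)$ and that node's guard of type $w_i$.
- For each $w$, place a final token $z_w=2a_D(w)$. Its list consists of the main center of $(D,0)$ and that node's guard of type $w_b$.
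- For each guard of type $\tau$, place a point at $o_\tau$. Its list consists of that guard and the switch of its stage.

*Without $z_w$, the optimum is at most $\sqrt5$.* In stage $i$, put the switch at $o_{1-w_i}$ and the guards of type $w_i$ at $o_{w_i}$. This serves all points at $o_0$ and $o_1$. At node $(t,y)$, put the other guard at $2yf$ and the main center at $2yf+a_{t-1}(w)$.

Consider a token for a word $w'$ at a node $(t,y)$ with $t\ge1$.

- If $w'_i\ne w_i$, its guard is at distance $2$.
- If $w'[i-1]\ne w[i-1]$, then $a_t(w')\perp a_{t-1}(w)$, and the main center of $(t,y)$ is at distance $\sqrt5$.
- Otherwise $a_t(w')=a_t(w)$. The token is either $z_w$ or at distance $\sqrt5$ from the main center of its edge's head.

Tokens with $t=0$ are served as in the last case.

*With all points, the optimum is at least $5/2-\pi/B$.* Suppose that a solution has smaller cost. The switch of stage $i$ fails to reach one of $o_0,o_1$; call that location $o_{w_i}$. This defines a word $w$. Every guard of type $w_i$ in stage $i$ must then serve its point at $o_{w_i}$, and so it serves no token.

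We show by induction on $t$ that each edge token for $w$ is served by the main center of the edge's head. For $t=0$, this is its only option. For $t\ge1$, the main center of $(t,y)$ serves both points $2yf\pm2f+2a_{t-1}(w)$, by the induction hypothesis.

These two points and $2yf-2a_{t-1}(w)$ form a copy of the acute triangle $(\pm2,2),(0,-2)$, whose MEB radius is $5/2$. The location $2yf+2a_t(w)$ is within $\pi/B$ of the third vertex. So the main center of $(t,y)$ cannot serve the tokens for $w$ at its own node, and they must be served by the heads of their edges. At $t=D$, this leaves $z_w$ unserved, a contradiction.

Every $\alpha$-witness coreset therefore contains all $2^b$ points $z_w$. The instance uses $O(b^2B^2)$ center indices, and unused indices can be added freely. Taking $b=\Theta(\sqrt k/B)$ completes the proof. ∎
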